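# Which Models Admit a Private Prior? Convexity and the Privacy Threshold of Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A suitable prior can make a draw from an ordinary Bayesian posterior differentially private. We determine the models in which this is possible at every privacy level without giving up learning. For any compact family of log-densities, parametric or not, priors with consistent and $(\epsilon,\delta)$-private posteriors exist for all $\epsilon>0$ if and only if the geometric mean of any two densities in the family is dominated by a third.

When this condition holds, public pseudo-observations give worst-case privacy at the usual non-private contraction rate. When it fails, there is a positive threshold below which no consistent choice of priors can reduce $\epsilon$, however large the dataset. For Lipschitz-connected models we identify this threshold with the size of the jumps of a penalised maximum-likelihood estimator. The formula is exact on every finite alphabet, and on general sample spaces when ties are in general position. Applications include sparse regression, latent class models, directional data and location families.

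## 1. Introduction

Dimitrakakis et al. (2017) asked whether Bayesian inference can protect its data with no added machinery, through the choice of prior alone. They showed that it can if the prior is confined to parameters whose likelihood is insensitive to single records. The difficulty is that this set shrinks with the privacy budget, and the statistician can learn nothing that lies outside it. They left open how privacy obtained through the prior affects learning.

Later work found better priors for exponential families and for concave log-likelihoods. For other models, the general guarantee remains the range of the log-likelihood ratio, which takes no advantage of the prior. It has not been known whether this reflects a weakness of the analyses, a poor choice of priors, or a property of the models. We show that it is a property of the models, and we identify it.

*Summary of setting.* A statistician $\mathscr B$ holds $n$ records and communicates with an untrusted party $\mathscr A$.

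1. The application fixes a family $\mathcal F$ of densities.
2. Knowing $n$ and the privacy budget, $\mathscr B$ publishes a prior $\xi_n$ on $\mathcal F$.
3. $\mathscr B$ observes the data and sends $\mathscr A$ a draw from the exact posterior.

The draw must be differentially private on all datasets. If the records come from a member of $\mathcal F$, the posterior must also concentrate on that member as $n$ grows.

Whether these two demands are compatible at every budget depends on a single condition:
$$
\text{for all }p,q\in\mathcal F\text{ there is }r\in\mathcal F\text{ with }r\ge\sqrt{pq}\text{ everywhere.}\tag{1}
$$
We call such families *geometrically convex*. Our contributions are as follows.

- We prove that (1) is necessary and sufficient for a compact family to admit consistent priors at every privacy level.
- Under (1), we give explicit private priors that attain the standard entropy rate. In parametric models, the private posterior agrees asymptotically in total variation with the one $\mathscr B$ would otherwise have used.
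- When (1) fails, we bound the best privacy level attainable by any prior, and we determine it exactly in two broad cases.
- We work out examples. In one-sparse logistic regression no prior improves on the trivial bound, while the larger $\ell_1$-constrained model is private at every level. Hiding one node of a Bayesian network can move the threshold from zero to an arbitrarily large value.

*Paper organisation.* Section 2 gives the setting and states the characterisation. Section 3 treats necessity. Section 4 gives the private priors, their utility and the threshold. Section 5 contains examples, and Section 6 discusses related work. The proofs are in Appendices A and B.

## 2. Problem Setting

### 2.1 Definitions and Notation

**Bayesian inference.** Records lie in a space $\mathcal X$ with a reference probability measure $\mu$. The members of $\mathcal F$ are positive densities with respect to $\mu$. We index them by their logarithms and write $U=\{\ln p:p\in\mathcal F\}$. Any other parameterisation leaks the same information, because the law of a parameter given its density does not depend on the data.

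We write $Qu=\int u\,dQ$. The distribution with density $e^u$ is $P_u$, and the empirical measure of $x\in\mathcal X^n$ is $Q_x$. A prior $\xi$ on $U$ has posterior and marginal likelihood
$$
\xi(B\mid x)=\frac1{\phi(x)}\int_B e^{nQ_xu}\,d\xi(u),\qquad \phi(x)=\int_U e^{nQ_xu}\,d\xi(u).
$$
The set of maximum-likelihood fits to a distribution $Q$ is $M(Q)=\arg\max_{u\in U}Qu$.

**Distances.** The supremum norm is $\|\cdot\|$, and balls and nets refer to it. The $L^1(\mu)$ norm is $\|\cdot\|_1$. We also use
$$
d(u,v)=\sup_{a,b\in\mathcal X}\big[(u-v)(b)-(u-v)(a)\big],\qquad h^2(u,v)=1-\mu\big(e^{(u+v)/2}\big).
$$
Here $h$ is the Hellinger distance, and $d(u,v)$ is the most that replacing one record can change the log-odds of $u$ against $v$. The symbol $\operatorname{diam}$ refers to $d$. For log-densities, $\|u-v\|\le d(u,v)\le2\|u-v\|$.

**Privacy.** The posterior is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if
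$$
\xi(B\mid x)\le e^\epsilon\xi(B\mid y)+\delta
$$
for all measurable $B$ and all $x,y\in\mathcal X^n$ that differ in one record (Dwork et al., 2006). Every prior is $(\operatorname{diam}U,0)$-DP. Conversely, $(\epsilon,0)$-DP confines the support of the prior to a set of diameter $2\epsilon$. To learn the whole model at a small budget, we must therefore allow $\delta>0$.

**Definition 1.** A *scheme* is a sequence of priors $(\xi_n)$, with $\xi_n$ used on datasets of size $n$. It is

- *$\epsilon$-private* if its posteriors are $(\epsilon,\delta_n)$-DP for all large $n$, with $\delta_n$ decaying faster than every power of $1/n$;
- *consistent* if $\xi_n(O\mid x)\to1$ in $P_u^n$-probability for every $u\in U$ and every neighbourhood $O$ of $u$;
- *thick* if $\xi_n\{w:|w-u|<\eta\text{ on }S\}\ge e^{-o(n)}$ for every $u\in U$, every finite $S\subset\mathcal X$ and every $\eta>0$.

The *privacy threshold* $\epsilon^\star(\mathcal F)$ is the infimum of those $\epsilon$ for which a consistent $\epsilon$-private scheme exists.

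A thick scheme is one whose priors carry the weight of $o(n)$ observations. Any fixed prior of full support is thick.

### 2.2 Our Main Assumption

**Assumption 1 (Compactness).** The space $\mathcal X$ is a compact metric space, $\mu$ has full support, and $U$ is a compact subset of $C(\mathcal X)$. We put $L=\max_{u\in U}\|u\|$.

This covers trimmed models on finite alphabets, continuous parametric models with compact data and parameter spaces, and nonparametric smoothness classes. It is in force everywhere except in Theorem 3 and Lemma 12. Under it, pointwise, uniform, $L^1$ and Hellinger convergence coincide on $U$. In particular, a scheme is thick exactly when every non-empty open set has prior mass $e^{-o(n)}$.

We call $\mathcal F$ *Lipschitz-connected* if any two points of $U$ are joined by a Lipschitz path in $U$. This is assumed only where stated.

**Example 1 (Bernoulli families).** The Bernoulli distributions with $\theta$ in a closed subinterval of $(0,1)$ satisfy (1), since arithmetic means dominate geometric means. The grid $\theta\in\{1/G,\dots,(G-1)/G\}$, with $G\ge3$, does not. To dominate the geometric mean of two adjacent grid members, a parameter would have to lie strictly between them.

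### 2.3 Summary of Results

**Theorem 1 (Characterisation).** *Under Assumption 1, the following are equivalent.*

*(a) $\mathcal F$ is geometrically convex.*

*(b) $\epsilon^\star(\mathcal F)=0$.*

*(c) For all $\epsilon,\delta>0$, some consistent scheme is $(\epsilon,\delta)$-DP for all large $n$.*

*(d) $M(Q)$ is a single point for every $Q$ of full support.*

Condition (c) asks only that the total variation distance between posteriors on neighbouring datasets can be made arbitrarily small. Thus the same families are those in which a prior can deliver robustness. The central implication is from (c) to (a).

## 3. Robust Posteriors Require Convexity

We begin with a statement that needs neither compactness nor normalised likelihoods.

**Lemma 2.** *Under Assumption 1:*

*(i) If a scheme is thick and $Q_n\to Q$ weakly, then the probability measures proportional to $e^{nQ_nu}d\xi_n(u)$ concentrate on every neighbourhood of $M(Q)$. In particular, thick schemes are consistent.*

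*(ii) If a scheme is consistent, every subsequence has a further subsequence obeying a large deviation principle. Its rate function $I$ satisfies $\min I=0$ and*
$$
I(u)\le I(v)+P_u(u-v)\qquad\text{for all }u,v\in U.\tag{2}
$$

*(iii) If $\mathcal F$ is Lipschitz-connected, consistent schemes are thick.*

This lemma connects consistency to thickness, which is the only property of the priors used in the promised general statement.

**Theorem 3.** *Let $U$ be any family of real functions on any set $\mathcal X$, and let $(\xi_n)$ be a thick scheme with finite marginal likelihoods. Fix a finite set $S\subset\mathcal X$ and $\eta>0$. Suppose that for infinitely many $n$ the posterior is $(\epsilon,\delta)$-DP, where $\delta<(1-e^{-\eta})/|S|^2$. Then for every $v\in\operatorname{conv}U$ there is $u\in U$ with*
$$
u\ge v-\epsilon-3\eta\quad\text{on }S.
$$

The proof examines the dataset on which the marginal likelihood does worst against $v$. No change of one record can make it do worse still. Privacy transfers this property from the marginal likelihood to a typical posterior draw, and that draw then nearly dominates $v$ at every point.

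A consistent scheme need not be thick, since it may penalise parts of the model at an exponential rate. To prove Theorem 1 we show that arbitrarily strong privacy forces such penalties to disappear, with no connectedness hypothesis.

## 4. Privacy and Utility

### 4.1 Private Priors for Geometrically Convex Families

It suffices for the posterior to be concentrated on every dataset, including those the model fits badly.

**Lemma 4.** *Suppose that for every $x\in\mathcal X^n$ there is a Borel set $A_x\subset U$ with $\operatorname{diam}A_x\le\epsilon$ and $\xi(A_x\mid x)\ge1-\tau$. Then the posterior is $(\epsilon,(1+e^{4L})\tau)$-DP.*

Given any prior $\pi$, define
$$
d\pi^m(u)\propto e^{m\,\mu u}\,d\pi(u),\qquad H_\pi(\gamma)=-\ln\inf_{u\in U}\pi\{v:\|v-u\|\le\gamma\}.
$$
The prior $\pi^m$ adds $m$ pseudo-observations distributed as $\mu$. Let
$$
\omega(\epsilon)=e^{-L}\inf\{h^2(u,v):u,v\in U,\ d(u,v)>\epsilon\},
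$$
with $\omega(\epsilon)=1$ if there is no such pair. By compactness, $\omega(\epsilon)>0$ for $\epsilon>0$.

**Theorem 5.** *Let $\mathcal F$ be geometrically convex. For all $n$ and all $m,\gamma,\epsilon>0$, the posterior of $\pi^m$ is $(\epsilon,\delta)$-DP with*
$$
\delta=(1+e^{4L})\exp\{(n+m)\gamma+H_\pi(\gamma)-m\,\omega(\epsilon)\}.
$$

No curvature has to be assumed, because normalisation supplies it. The geometric mean of two densities has mass $1-h^2$, so a dominating density exceeds it by a total of $h^2$. The pseudo-observations reward this excess wherever it lies.

### 4.2 Utility

**Theorem 6.** *Let $\mathcal F$ be geometrically convex. The expectations below are over $x\sim P_{u^*}^n$, and the conclusions are uniform in $u^*\in U$.*

1. *Let $n^{-1/2}\le\gamma_n\to0$, and let $\pi_n$ be uniform on a $\gamma_n$-net of $U$ with at most $e^{n\gamma_n^2}$ points. Fix $\epsilon>0$ and put $m=4n\gamma_n/\omega(\epsilon)$. For large $n$, the posterior of $\pi_n^m$ is $(\epsilon,e^{-\sqrt n})$-DP and satisfies*
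$$
\mathbb E\,\pi_n^m\big(h(u,u^*)\ge r\mid x\big)\le9e^{-nr^2/4}\qquad\text{for all }r\ge C\gamma_n,
$$
*where $C$ depends only on $\mathcal F$ and $\epsilon$.*

2. *Let $\pi$ be any prior with $H_\pi(\gamma)=O(\ln(1/\gamma))$ as $\gamma\to0$, and put $m=n^{1/3}$. The scheme $(\pi^m)$ is $\epsilon$-private for every $\epsilon>0$, and*
$$
\mathbb E\,\big\|\pi^m(\cdot\mid x)-\pi(\cdot\mid x)\big\|_{\mathrm{TV}}\to0.
$$

The first part gives the usual entropy rate of non-private Bayesian density estimation. The second applies, for instance, to any Lipschitz parameterisation by a convex body with a prior density bounded away from zero.

### 4.3 The Privacy Threshold

If (1) fails, some distribution has two different best fits, and the maximum-likelihood estimator jumps between them. The largest jump is
$$
J=\sup\{\operatorname{diam}M(Q):Q\text{ has full support}\}.
$$

A prior may break a many-way tie into shorter jumps. To describe this, call a lower semicontinuous $c:U\to[0,\infty]$ an *$\eta$-small penalty* if $\{c\le\eta\}$ is an $\eta$-net of $U$. Put
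$$
J(c)=\sup_Q\ \operatorname{diam}\ \arg\max_{u\in U}\,[Qu-c(u)],\qquad
J_*=\lim_{\eta\downarrow0}\ \inf_{c\ \eta\text{-small}}J(c),
$$
where $Q$ ranges over all probability measures on $\mathcal X$. The infimum is non-decreasing as $\eta$ decreases, so the limit exists.

Finally, we measure the failure of (1) by
$$
K=\sup_{v\in\operatorname{conv}U}\ \inf\Big\{\operatorname{diam}\operatorname{supp}\nu:\ \nu\text{ a probability measure on }U,\ \int u\,d\nu(u)\ge v\Big\}.
$$

**Theorem 7 (Threshold).** *We always have $\epsilon^\star\le J_*\le J$. If $\mathcal F$ is Lipschitz-connected, then in addition:*

1. *$\epsilon^\star\ge K$. More strongly, if $N$ independent posterior draws from a consistent scheme are jointly $(\epsilon,\delta_n)$-DP with $\delta_n\to0$, then $\epsilon\ge NK$.*
2. *$K\ge\operatorname{diam}M(Q)$ whenever $Q$ has full support and $M(Q)$ is finite and affinely independent. If this is so for every $Q$ of full support, then $\epsilon^\star=J$.*
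3. *If $\mathcal X$ is finite, then $\epsilon^\star=J_*$.*

*Without connectedness, all of these statements hold for the threshold taken over thick schemes.*

Part 1 shows that, when $K>0$ and $\delta_n\to0$, the cost of a fixed number of draws is linear in that number under every prior. It also binds any approximate sampler whose total variation error vanishes uniformly over datasets.

**Example 2 (Continuation of Example 1).** On the Bernoulli grid, ties occur exactly between adjacent points, and $d$ is the distance between log-odds. The threshold over thick schemes is therefore $\ln\frac{2(G-1)}{G-2}$. It is far below $\operatorname{diam}U=2\ln(G-1)$ for large $G$, but it always exceeds $\ln2$.

**Remark (Tempering).** Dimitrakakis et al. (2017) also suggested tuning the prior together with a power $\beta$ on the likelihood. This replaces $U$ by $\beta U$. For thick schemes, the privacy arguments in the proof of Theorem 7 do not use normalisation, and $K$, $J_*$ and $J$ all scale by $\beta$. In the two exact cases, the supremum of the powers compatible with a budget $\epsilon$ is thus $\epsilon/\epsilon^\star$.

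## 5. Examples

We first list families with threshold zero.

**Lemma 8 (Geometrically convex families).** *Condition (1) holds for:*

*(i) every convex set of densities;*

*(ii) every family with a convex parameter set on which $\theta\mapsto\ln p_\theta(a)$ is concave for each $a$;*

*(iii) the distributions on three symbols with $2\sqrt{p_1p_3}\le p_2\le\frac12$ and $\min_ip_i\ge\frac1{10}$.*

*The last family is not homeomorphic to any convex set.*

Case (i) includes $s$-Hölder balls of densities on $[0,1]^D$ that are bounded away from zero. Their metric entropy is $O(\gamma^{-D/s})$, so Theorem 6 gives an exact posterior that is private at any fixed budget and contracts at the minimax rate $n^{-s/(2s+D)}$. Case (ii) includes exponential families, logistic regression, and fully observed Bayesian networks on a fixed graph. Case (iii) shows that (1) goes beyond concavity in any parameterisation.

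Next we consider variable selection. Let $\sigma$ be the logistic function.

**Lemma 9 (Sparse logistic regression).** *Let $z$ be uniform on $\{\pm1\}^D$ with $D\ge2$, and let the label $y\in\{\pm1\}$ have probability $\sigma(y\langle\theta,z\rangle)$. The model $\sum_j|\theta_j|\le R$ has threshold $0$. Its submodel with at most one non-zero coefficient has threshold $2R$, which equals its diameter.*

In the submodel every prior is $(2R,0)$-DP, and no consistent scheme achieves a smaller $\epsilon$, even with $\delta_n\to0$ arbitrarily slowly.

**Lemma 10 (Latent class models).** *Fix $2\le k<D$. Let $\mathcal F_\tau$ consist of the $D\times D$ tables*
$$
p(i,j)=\sum_{l=1}^k w_l\,a_l(i)\,b_l(j),
$$
*where $w,a_l,b_l$ are probability vectors with all entries at least $\tau>0$. Then $\epsilon^\star(\mathcal F_\tau)\to\infty$ as $\tau\to0$. If the class $l$ is observed as well, the threshold is $0$ for every $\tau$.*

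Label switching plays no part in this, as all our definitions concern densities.

There is also a topological obstruction. Under condition (d) of Theorem 1, the map $(u,t)\mapsto M((1-t)P_u+tP_{u_0})$ is single-valued and has a closed graph, so it is continuous. Hence *a family with threshold zero is contractible*. The simplest family excluded in this way also shows that the optimal prior can do strictly better than $J$.

**Lemma 11 (Directional data).** *For the von Mises densities $p_\theta(z)\propto e^{\kappa\langle\theta,z\rangle}$, with $\theta,z$ on the unit circle and $\kappa>0$ fixed, $\epsilon^\star=2\sqrt3\,\kappa$ while $J=4\kappa$.*

The priors that approach this threshold break the rotational symmetry by favouring three equally spaced directions.

Our last example has unbounded data and parameters.

**Lemma 12 (Location families).** *Let $f$ be a density on $\mathbb R$ with $\ln f$ Lipschitz. The family $\{f(\cdot-\theta):\theta\in\mathbb R\}$ has a thick $\epsilon$-private scheme for every $\epsilon>0$ if and only if $f$ is log-concave.*

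So the Laplace and logistic families qualify. The Cauchy and Student families do not, although they are standard choices in robust statistics.

## 6. Discussion

For compact models, the prior alone can provide arbitrarily strong privacy exactly when the model is geometrically convex. In that case privacy does not slow the entropy rate. Otherwise a fixed privacy loss persists at all sample sizes.

One consequence for practice is that enlarging a model can help. The closed convex hull of any family satisfying Assumption 1 satisfies it too, and has threshold zero. Mixtures with a bounded number of components can therefore be harder to protect than mixtures with no such bound.

### 6.1 Related Work

*Privacy of posterior sampling.* Guarantees from bounded log-likelihood ratios are due to Dimitrakakis et al. (2017) and Wang et al. (2015). Zhang et al. (2016) studied Bayesian networks. Minami et al. (2016) and Gopi et al. (2022) treated convex Lipschitz losses with strongly log-concave priors. Geumlek et al. (2017) showed that strengthening the prior gives any level of Rényi privacy in bounded exponential families and certain generalised linear models. Theorem 5 carries that idea to all families satisfying (1), although the specialised analyses give better constants where they apply.

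Dimitrakakis et al. (2017) also give a necessary condition for a given prior to be private. Zhou and Liu (2026) express the Rényi privacy of a given posterior exactly through exponential moments. Our results instead quantify over all priors and give a criterion on the model. We know of no earlier such criterion, or of an earlier determination of the best level attainable by consistent priors.

*Modified inference.* Other approaches temper the likelihood (Wang et al., 2015), perturb sufficient statistics (Foulds et al., 2016), change the loss (Jewson et al., 2023), or contaminate the data (Hu et al., 2024). Theorem 1 shows when some modification is unavoidable. Lemma 4 is a variant of Proposition 1 of Hu et al. (2024), who use posterior concentration on typical datasets.

*Convexity.* Condition (1) says that the log-loss superprediction set of the model is convex, a notion from online prediction (Kalnishkan and Vyugin, 2008). The link between convexity and unique projections is in the tradition of the Bunt–Motzkin theorem (see Bauschke et al., 2009), and we do not count the equivalence of (a) and (d) among our contributions. Non-unique risk minimisers are also known to obstruct fast learning rates (Lee et al., 1998; van Erven et al., 2015).

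*Bayesian asymptotics.* Pseudo-observation priors are classical (Diaconis and Ylvisaker, 1979). The proof of Theorem 6 uses the net priors of Ghosal et al. (2000) and the square-root argument of Walker (2004).

### 6.2 Future Directions

For infinite sample spaces with degenerate ties, we have only the bounds $K\le\epsilon^\star\le J_*$. We have not optimised the dependence of Theorem 6 on $\epsilon$, or considered the cost of sampling. It would also be useful to find the analogue of (1) for dependent observations, such as hidden Markov models.

## Appendix A. Proofs of Main Results

Theorem 1 is proved last, since it uses the other results.

**Proof of Lemma 2.** (i) By compactness, $Q_nu\to Qu$ uniformly on $U$. Outside an open neighbourhood of $M(Q)$ we have $Qu\le\max_UQ-2\kappa$ for some $\kappa>0$. The open set $\{Qu>\max_UQ-\kappa\}$ has prior mass $e^{-o(n)}$. So the mass outside the neighbourhood is at most $e^{-\kappa n+o(n)}$. Consistency follows because $Q_x\to P_u$ almost surely and $M(P_u)=\{u\}$.

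(ii) On a compact metric space, every sequence of probability measures has a subsequence obeying a large deviation principle (Dembo and Zeitouni, 1998, Lemma 4.1.23). That is, for some lower semicontinuous $I:U\to[0,\infty]$,
$$
\liminf\tfrac1n\ln\xi_n(O)\ge-\inf_OI,\qquad\limsup\tfrac1n\ln\xi_n(B)\le-\inf_BI
$$
for all open $O$ and closed $B$. Taking $B=U$ gives $\min I=0$.

Let $B$ be the closed $\eta$-ball about $u$, and $O$ the open $\eta$-ball about $v$. By consistency and the law of large numbers, for large $n$ some $x$ has $\xi_n(B\mid x)\ge\frac12$ and $Q_x(u-v)\le P_u(u-v)+\eta$. For this $x$,
$$
\xi_n(B)\,e^{n(Q_xu+\eta)}\ge\tfrac12\phi(x)\ge\tfrac12\xi_n(O)\,e^{n(Q_xv-\eta)}.
$$
Hence $\inf_BI\le I(v)+P_u(u-v)+3\eta$. Letting $\eta\to0$ gives (2).

It follows that $0\le I\le2L$. Since both Kullback–Leibler divergences are non-negative, it also follows that
$$
|I(u)-I(v)|\le(P_u-P_v)(u-v)\le e^L\|u-v\|\,\|u-v\|_1.\tag{3}
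$$

(iii) Cut a Lipschitz path into $j$ equal pieces. By (3), $I$ changes by $O(1/j)$ in total along it. So every subsequential rate function is constant, and hence zero. This implies thickness. ∎

**Proof of Theorem 3.** Write $v$ as a convex combination of $u_1,\dots,u_j\in U$. For each $x\in S^n$, some $u_i$ has $Q_xu_i\ge Q_xv$. By thickness, for large $n$,
$$
\phi(x)\ge e^{n(Q_xv-\eta)}\qquad\text{for all }x\in S^n.\tag{4}
$$
Take a large $n$ at which the posterior is private, and let $x$ minimise $\phi(x)e^{-nQ_xv}$ over $S^n$. For $u\in U$, write $g_u=u-v$.

Let $a$ occur in $x$, let $b\in S$, and form $y$ by replacing one copy of $a$ with $b$. Minimality gives $\phi(y)/\phi(x)\ge e^{v(b)-v(a)}$. Therefore
$$
\frac{d\xi_n(\cdot\mid y)}{d\xi_n(\cdot\mid x)}(u)=e^{u(b)-u(a)}\frac{\phi(x)}{\phi(y)}\le e^{g_u(b)-g_u(a)}.
$$
For the event $E_{ab}=\{u:g_u(b)-g_u(a)<-\epsilon-\eta\}$, privacy now gives
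$$
\xi_n(E_{ab}\mid x)\le e^\epsilon\xi_n(E_{ab}\mid y)+\delta\le e^{-\eta}\xi_n(E_{ab}\mid x)+\delta.
$$
So $\xi_n(E_{ab}\mid x)\le\delta/(1-e^{-\eta})$. By (4), the event $\{u:Q_xg_u<-2\eta\}$ has posterior probability at most $e^{-n\eta}$.

For large $n$ these probabilities sum to less than one, so some $u$ avoids all the events. Fix $b\in S$ and average the inequality $g_u(b)\ge g_u(a)-\epsilon-\eta$ over the records $a$ of $x$. This gives $g_u(b)\ge Q_xg_u-\epsilon-\eta\ge-\epsilon-3\eta$. ∎

**Proof of Lemma 4.** Let $y$ arise from $x$ by replacing $a$ with $b$, and put $A=A_x$. We may assume $e^{4L}\tau<1$. The density of $\xi(\cdot\mid y)$ with respect to $\xi(\cdot\mid x)$ is proportional to $e^{u(b)-u(a)}$. It is therefore at most $e^{4L}$, so $\xi(A\mid y)\ge1-e^{4L}\tau$.

On $A$ the exponent varies by at most $\epsilon$. Thus the two posteriors, conditioned on $A$, are within a factor $e^\epsilon$ of each other. Consequently
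$$
e^\epsilon\xi(B\mid y)\ge(1-e^{4L}\tau)\,\xi(B\mid x,A)\ge\xi(B\mid x,A)-e^{4L}\tau\ge\xi(B\mid x)-(1+e^{4L})\tau.\qquad∎
$$

**Proof of Theorem 5.** Fix $x$. The posterior is proportional to $e^\Phi d\pi$, where $\Phi(u)=nQ_xu+m\,\mu u$. Let $\Phi^*=\max_U\Phi$ and $A=\{\Phi>\Phi^*-m\omega(\epsilon)\}$.

For $u,v\in A$, condition (1) gives $w\in U$ with $g=w-(u+v)/2\ge0$. Since $\mu(e^w)=1$,
$$
h^2(u,v)=\mu\big(e^w(1-e^{-g})\big)\le e^L\,\mu g.
$$
As $Q_xg\ge0$, we obtain
$$
\Phi^*\ge\Phi(w)\ge\tfrac12\big(\Phi(u)+\Phi(v)\big)+m\,\mu g>\Phi^*-m\omega(\epsilon)+me^{-L}h^2(u,v).
$$
Thus $e^{-L}h^2(u,v)<\omega(\epsilon)$, which forces $d(u,v)\le\epsilon$. So $\operatorname{diam}A\le\epsilon$.

Integrating over the $\gamma$-ball about a maximiser shows that $\int e^\Phi d\pi\ge\exp\{\Phi^*-(n+m)\gamma-H_\pi(\gamma)\}$. The posterior mass outside $A$ is therefore at most $\exp\{(n+m)\gamma+H_\pi(\gamma)-m\omega(\epsilon)\}$, and Lemma 4 applies. ∎

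The last two proofs use the compactness of $U$, but not that of $\mathcal X$.

**Proof of Theorem 6.** We first prove a general bound. Suppose that $\gamma\le1$, $0\le m\le n$ and $H_\pi(\gamma)\le n\gamma^2$. Suppose also that $\pi$ is carried by at most $e^{n\gamma^2}$ disjoint Borel cells, each of width at most $1/n$ in the supremum norm. We claim that
$$
\mathbb E\,\pi^m\big(h(u,u^*)\ge r\mid x\big)\le9e^{-nr^2/4}\qquad\text{for }r\ge6e^{L/2}(\gamma+m/n).\tag{5}
$$

Some cell of mass at least $e^{-2n\gamma^2}$ contains a point $u_0$ with $\|u_0-u^*\|\le\gamma$. In each cell that meets $\{h(\cdot,u^*)\ge r\}$, pick a point $u_j$ with $h_j=h(u_j,u^*)\ge r$. The function $\Phi$ of the previous proof varies by at most $2$ on a cell. A probability is at most its square root, so the posterior probability in (5) is at most
$$
e^{2+n\gamma^2}\sum_je^{(\Phi(u_j)-\Phi(u_0))/2}.
$$
We use three estimates.

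- Since $P_{u^*}e^{u^*-u_0}\le1+(e^\gamma-1)^2\le1+3\gamma^2$, Markov's inequality gives $nQ_x(u^*-u_0)\le3n\gamma^2+nr^2/4$, except with probability $e^{-nr^2/4}$.
- Since $|u_j-u^*|\le2e^{L/2}|e^{u_j/2}-e^{u^*/2}|$, we have $\mu(u_j-u_0)\le\gamma+3e^{L/2}h_j$.
- By independence, $\mathbb E\,e^{nQ_x(u_j-u^*)/2}=(1-h_j^2)^n\le e^{-nh_j^2}$.

The left side of (5) is therefore at most
$$
e^{-nr^2/4}+e^2\max_j\exp\Big\{\tfrac72n\gamma^2+\tfrac18nr^2+\tfrac12m\gamma+\tfrac32e^{L/2}mh_j-nh_j^2\Big\}.
$$
Both $\gamma$ and $m/n$ are at most $h_j/(6e^{L/2})$, so the exponent is at most $-nh_j^2/2$. This proves (5).

*Part 1.* Theorem 5 with $\gamma=\gamma_n$ gives $\ln\delta\le-3n\gamma_n+o(n\gamma_n)$, which is below $-\sqrt n$ for large $n$. For contraction, apply (5) with the net points as cells.

*Part 2.* Theorem 5 with $\gamma=1/n$ gives $\ln\delta\le O(\ln n)-n^{1/3}\omega(\epsilon)$. A packing argument covers $U$ by $e^{H_\pi(1/4n)}=n^{O(1)}$ cells of width $1/n$. So (5) applies, both with $m=n^{1/3}$ and with $m=0$, when $\gamma$ is a large multiple of $\sqrt{\ln n/n}$.

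Both posteriors thus concentrate on $\{h(\cdot,u^*)<r\}$ with $r=O(\sqrt{\ln n/n})$. On this set $m\,\mu u$ varies by $O(mr)=o(1)$. Their total variation distance therefore tends to zero in expectation. ∎

**Proof of Theorem 7.** By Lemma 2, it suffices to prove everything for thick schemes.

*Upper bounds.* Let $\epsilon>J_*$ and $\eta>0$. Choose an $\eta$-small penalty $c$ with $J(c)<\epsilon$. There is $\kappa>0$ such that, for every $Q$, the points within $\kappa$ of maximising $Qu-c(u)$ form a set of diameter at most $\epsilon$. Otherwise we could let $\kappa\to0$ and pass to limits of $Q$ and of two offending points. The maximum value is continuous in $Q$ and $c$ is lower semicontinuous, so the limits would be two exact maximisers at distance at least $\epsilon$.

Cover $U$ by finitely many closed sets of width at most $\min(\eta,\kappa/2)$. From each set on which $c$ is not identically infinite, select a minimiser of $c$. Call the resulting set $V$, and give $v\in V$ prior mass proportional to $e^{-nc(v)}$.

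For every dataset, some point of $V$ is within $\kappa/2$ of maximising $Q_xu-c(u)$. So Lemma 4 applies with $\tau=|V|e^{-\kappa n/2}$. Moreover, every closed $2\eta$-ball has prior mass at least $e^{-\eta n}/|V|$. Now let $\eta=\eta_n\to0$ so slowly that $\ln|V|\le\sqrt n$ and $(1+e^{4L})\tau\le e^{-\sqrt n}$. The scheme is thick and $\epsilon$-private. Hence $\epsilon^\star\le J_*$.

The penalty $c(u)=\beta(L-\mu u)$ is $2\beta L$-small, and its set of maximisers is $M\big((Q+\beta\mu)/(1+\beta)\big)$. Hence $J_*\le J$.

*Part 1.* Fix $v\in\operatorname{conv}U$ and a finite $S\subset\mathcal X$. For $y\in\mathbb R^S$, write $\langle y,u\rangle=\sum_{a\in S}y_au(a)$. Let $\xi_n^y$ be the probability measure proportional to $e^{\langle y,u\rangle}d\xi_n(u)$. For large $n$, let $y^n$ minimise
$$
\ln\int e^{\langle y,u-v\rangle}d\xi_n(u)\qquad\text{subject to }\sum_ay_a=n\text{ and }y_a\ge\sqrt n\text{ for all }a.
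$$
Round $y^n$ to an integer vector $x^n$ with sum $n$, changing each entry by at most one. Along a subsequence, $y^n/n\to Q$, $x^n-y^n\to z$, and $\xi_n^{y^n}\to\nu$ weakly. Put $\bar u=\int u\,d\nu$.

If $Q(a)>0$, the constraint on $y_a$ is eventually slack, so mass may be moved from $a$ to any $b\in S$. In the limit, first-order optimality gives $(\bar u-v)(b)\ge(\bar u-v)(a)$. Averaging over $a$ gives $(\bar u-v)(b)\ge Q(\bar u-v)$. The right side is non-negative, because $\nu$ is carried by $M(Q)$ by Lemma 2(i). Thus $\bar u\ge v$ on $S$.

Next fix $a,b\in S$ and put $g(u)=u(b)-u(a)$. For each integer $t\ge0$, the vector $x^n+t(e_b-e_a)$ is eventually the histogram of a dataset. The corresponding posteriors converge weakly to
$$
d\nu_t\propto e^{\langle z,u\rangle+tg(u)}d\nu.
$$
Consecutive values of $t$ give neighbouring datasets. Since $\delta_n\to0$, every continuous $f:U^N\to[0,1]$ satisfies
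$$
\int f\,d\nu_t^{\otimes N}\le e^\epsilon\int f\,d\nu_{t+1}^{\otimes N}.
$$
So the continuous density $\prod_{i=1}^N\big(e^{g(u_i)}/\int e^gd\nu_t\big)$ is at least $e^{-\epsilon}$ throughout $(\operatorname{supp}\nu)^N$. As $t\to\infty$, the integral $\int e^gd\nu_t$ tends to $\exp(\max_{\operatorname{supp}\nu}g)$. Taking every $u_i$ to minimise $g$ on the support, we find that $g$ varies there by at most $\epsilon/N$.

Finally, let $S$ increase to a dense subset of $\mathcal X$, and take a weak limit point of the measures $\nu$. Its mean dominates $v$ everywhere, by continuity. Each point of its support is a limit of points in the supports of the approximating measures, so its support has diameter at most $\epsilon/N$. Hence $K\le\epsilon/N$.

*Part 2.* Let $v$ be the average of the points of $M(Q)$, and suppose $\bar u=\int u\,d\nu\ge v$. Integrating against $Q$ shows that $\nu$ is carried by $M(Q)$ and that $Q(\bar u-v)=0$. Full support gives $\bar u=v$. By affine independence, $\nu$ is uniform on $M(Q)$. So $K\ge\operatorname{diam}M(Q)$. If this holds for every $Q$ of full support, then $J\le K\le\epsilon^\star\le J$.

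*Part 3.* Let $|\mathcal X|=k$, take a thick $\epsilon$-private scheme, and fix $\eta>0$. For large $n$, put
$$
T=\lceil(2k+5)\eta^{-1}\ln n\rceil,\qquad n'=n-kT,\qquad\rho=n^{-k-2}.
$$
Partition $U$ into at most $n^{k+1}$ Borel cells of width at most $1/n$. Choose a representative $w$ in each cell $B_w$ of positive prior mass, and set
$$
c(w)=\frac1{n'}\Big[-\ln\xi_n(B_w)+T\sum_{a}\big(L-w(a)\big)\Big].
$$
Put $c=\infty$ at all other points. By thickness, each ball of a fixed finite cover by $\eta/4$-balls meets a cell of mass $e^{-o(n)}$. So $c$ is $\eta$-small for large $n$. We show that $J(c)\le\epsilon+2\eta$ for large $n$, which gives $J_*\le\epsilon$.

Suppose instead that $u$ and $v$ both maximise $Qw-c(w)$, and that $(u-v)(b)-(u-v)(a)>\epsilon+2\eta$. Round $n'Q$ to a histogram of $n'$ records, with error at most one in each count, and add $T$ copies of every symbol. On this dataset, the logarithm of the unnormalised posterior mass of $B_w$ is within $kL+1$ of
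$$
n'[Qw-c(w)]+kTL.
$$
Thus $B_u$ and $B_v$ both have posterior mass at least $e^{-2(kL+1)}n^{-k-1}\ge\rho$.

Now replace $T$ copies of $a$ by $b$, one at a time. Once $4/n\le\eta$, each replacement multiplies the odds of $B_u$ against $B_v$ by at least $e^{\epsilon+\eta}$. The final mass of $B_v$ is therefore at most $e^{-(\epsilon+\eta)T}/\rho$. By privacy it is at least $e^{-\epsilon T}\rho-T\delta_n$. Since $e^{-\eta T}\le\rho^2/2$, we get
$$
\delta_n\ge\frac{\rho\,e^{-\epsilon T}}{2T}=n^{-O(1)}.
$$
For large $n$ this contradicts the definition of an $\epsilon$-private scheme. ∎

**Proof of Theorem 1.** (a)⇒(d). Suppose $u\ne v$ both lie in $M(Q)$, and take $w\in U$ with $w\ge(u+v)/2$. Equality cannot hold everywhere, since $e^{(u+v)/2}$ has mass less than one. As $Q$ has full support, $Qw>Qu$, a contradiction.

(d)⇒(b). Here $J=0$, and Theorem 7 gives $\epsilon^\star\le J$.

(b)⇒(c). This is immediate.

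(c)⇒(a). We proceed in three steps.

*Step 1: convexity up to a penalty.* Let $S_j$ be increasing finite sets with dense union. For each $j$, take a consistent scheme that is eventually $(1/j,\delta_j)$-DP, with $\delta_j<(1-e^{-1/j})/|S_j|^2$. Pass to a subsequence with rate function $I_j$, as in Lemma 2(ii).

The posterior is unchanged if we replace each log-likelihood $u$ by $u-I_j(u)$, and the prior by the normalisation of $e^{nI_j}d\xi_n$. The function $I_j$ is continuous by (3). Applying the large deviation bounds to small balls shows that $e^{nI_j}d\xi_n$ has total mass at most $e^{o(n)}$, and gives mass at least $e^{-o(n)}$ to every non-empty open set. The new priors are therefore thick along the subsequence.

Apply Theorem 3 along this subsequence with $\eta=1/j$. For all $u,v\in U$ and $t\in[0,1]$, it gives $w\in U$ with
$$
w-I_j(w)\ge(1-t)\big(u-I_j(u)\big)+t\big(v-I_j(v)\big)-4/j\quad\text{on }S_j.
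$$
By (3) and the Arzelà–Ascoli theorem, a subsequence of $(I_j)$ converges uniformly to some $I$. The limit takes values in $[0,2L]$ and satisfies (2) and (3). Write $\tilde u=u-I(u)$. By compactness of $U$,
$$
\text{for all }u,v\in U\text{ and }t\in[0,1]\text{ there is }w\in U\text{ with }\tilde w\ge(1-t)\tilde u+t\tilde v.\tag{6}
$$
Inequality (2) says that $P_u\tilde w\le P_u\tilde u$ for all $u,w$. It remains to show that $I$ is constant, since (6) with $t=\frac12$ is then (1).

*Step 2: a one-sided bound controls $I$.* Suppose $\tilde w\ge\tilde u-s$ with $0\le s\le1$, and put $g=\tilde w-\tilde u+s$. Then $0\le g\le4L+1$ and $P_ug\le s$, so $\|g\|_1\le e^Ls$.

We have $w-u=g-b$ for a constant $b$. Since $P_ue^{w-u}=1$,
$$
1\le e^b=P_ue^g\le1+e^{4L+1}s.
$$
Hence $\|w-u\|_1\le Cs$, where $C=e^L+e^{4L+1}$.

Let $\lambda(s)=\sup\{\|u-v\|:u,v\in U,\ \|u-v\|_1\le Cs\}$. By compactness, $\lambda(s)\to0$ as $s\to0$. Now (3) gives
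$$
|I(w)-I(u)|\le\psi(s),\qquad\text{where }\psi(s)=e^LCs\,\lambda(s)=o(s).\tag{7}
$$

*Step 3: $I$ is constant.* Fix $u,v\in U$, a large $A$ and a small $t>0$. Starting from $u_0=u$, use (6) to choose $u_{i+1}$ with $\tilde u_{i+1}\ge(1-t)\tilde u_i+t\tilde v$. Since $\|\tilde u_i-\tilde v\|\le4L$, we have $\tilde u_{i+1}\ge\tilde u_i-4Lt$. After $\ell=\lceil A/t\rceil$ steps, we also have $\tilde u_\ell\ge\tilde v-4Le^{-A}$.

Applying (7) to each step, and then to the pair $u_\ell,v$, gives
$$
|I(u)-I(v)|\le\lceil A/t\rceil\,\psi(4Lt)+\psi(4Le^{-A}).
$$
Let $t\to0$ and then $A\to\infty$. We conclude that $I(u)=I(v)$. ∎

## Appendix B. Proofs of Examples

**Proof of Lemma 8.** For (i), take $r=(p+q)/2$. For (ii), take the midpoint of the two parameters.

For (iii), consider the segment from the normalised geometric mean of $p$ and $q$ to their arithmetic mean. Every point $r$ on it dominates $\sqrt{pq}$, and so has entries at least $\frac1{10}$. The first endpoint lies in $\{r_2\ge2\sqrt{r_1r_3}\}$, and the second in $\{r_2\le\frac12\}$. These closed sets cover the simplex, because $2\sqrt{r_1r_3}\le1-r_2$. By connectedness, some point of the segment lies in both.

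The family has non-empty interior in the simplex. Its only member with $p_1=p_3$ is $(\frac14,\frac12,\frac14)$, and removing this point disconnects it. A convex set that can be disconnected by removing one point is an interval, so no convex set is homeomorphic to this family. ∎

**Proof of Lemma 9.** The larger model is covered by Lemma 8(ii). In the submodel, $u_{te_j}=\ln(2\sigma(tyz_j))$ has range $|t|\le R$, so $\operatorname{diam}U\le2R$. The submodel is Lipschitz-connected through $\theta=0$.

Let $Q$ make $y,yz_1,\dots,yz_D$ independent. Let $yz_1$ and $yz_2$ each equal $1$ with probability $\sigma(R)$, and let the other variables be uniform. Then $Q$ has full support and $M(Q)=\{u_{Re_1},u_{Re_2}\}$. The difference of these two functions takes both values $R$ and $-R$. Parts 1 and 2 of Theorem 7 give $\epsilon^\star\ge2R$. ∎

**Proof of Lemma 10.** With the class observed, the log-likelihood is concave in $(w,a,b)$, and Lemma 8(ii) applies. Each $\mathcal F_\tau$ is Lipschitz-connected, so it suffices to show that $K(\mathcal F_\tau)\to\infty$.

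Let $\mathcal F_0$ be the untrimmed model, and put
$$
\Lambda(p)=\frac1{k+1}\sum_{i=1}^{k+1}\ln p(i,i).
$$
For $i<j\le k+1$, partition $\{1,\dots,k+1\}$ into the pair $\{i,j\}$ and $k-1$ singletons. Let $p^{ij}\in\mathcal F_0$ choose a block with probability proportional to its size, and then draw both coordinates independently and uniformly from that block.

*The tables $p^{ij}$ are exactly the maximisers of $\Lambda$ on $\mathcal F_0$.* Take $p$ with $\Lambda(p)$ finite. Let $Y$ be uniform on $\{1,\dots,k+1\}$, and let
$$
\mathbb P(Z=l\mid Y=i)=w_la_l(i)b_l(i)/p(i,i).
$$
Writing $\mathsf H$ for entropy, Gibbs' inequality gives
$$
\Lambda(p)=\mathbb E\ln[w_Za_Z(Y)b_Z(Y)]+\mathsf H(Z\mid Y)\le-\mathsf H(Y)-\mathsf H(Y\mid Z).
$$
Equality requires that $w$ be the law of $Z$, and that $a_l=b_l$ be the law of $Y$ given $Z=l$ for each class that occurs.

The quantity $\mathsf H(Y\mid Z)$ is concave in the channel from $Y$ to $Z$, so its minimum is attained at a deterministic channel. The minimum is $\ln4/(k+1)$, and the optimal deterministic channels are those that merge exactly one pair.

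If a non-deterministic channel were optimal, concavity would make a whole edge of the polytope of channels optimal. The ends of such an edge are optimal deterministic channels that differ at one input. That input must belong to the merged pair at both ends. At the midpoint we then have $\mathsf H(Y\mid Z)=\ln(27/4)/(k+1)$, which is not optimal. As each $p^{ij}$ attains the resulting bound on $\Lambda$, the claim follows.

*Divergence of $K$.* Suppose $K(\mathcal F_\tau)<A$ along a sequence $\tau\to0$. Choose $p_\tau,q_\tau\in\mathcal F_\tau$ tending to $p^{12}$ and $p^{13}$. There are measures $\nu_\tau$ on $\mathcal F_\tau$, with supports of diameter at most $A$, such that $\int\ln p\,d\nu_\tau\ge\ln\sqrt{p_\tau q_\tau}$. Let $\nu$ be a weak limit point on $\mathcal F_0$. By upper semicontinuity,
$$
\int\ln p(i,i)\,d\nu(p)\ge\ln\sqrt{p^{12}(i,i)\,p^{13}(i,i)}\qquad\text{for }i\le k+1.\tag{8}
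$$
Averaging over $i$ shows that $\nu$ is carried by the tables $p^{ij}$.

Any two tables in the support of $\nu$ have entries within a factor $e^A$ of each other, and hence the same zeros. So $\nu$ is a point mass at one table $p^{ij}$, with $j>1$. But
$$
p^{ij}(j,j)=\frac1{2(k+1)}<\frac1{\sqrt2\,(k+1)}\le\sqrt{p^{12}(j,j)\,p^{13}(j,j)},
$$
which contradicts (8). ∎

**Proof of Lemma 11.** The family is Lipschitz-connected, and $d(u_\theta,u_{\theta'})=2\kappa|\theta-\theta'|$. All directions tie when $Q$ is uniform, so $J=4\kappa$.

The average of two antipodal log-densities is constant, and $\int u_\theta\,d\nu$ dominates it only if $\int\theta\,d\nu=0$. In that case $\int|\theta-z|^2d\nu\ge1$ for every $z\in\mathbb R^2$, so no disc of radius less than one contains the support of $\nu$. By Jung's theorem, a planar set of diameter $\Delta$ lies in a disc of radius $\Delta/\sqrt3$. Hence $K\ge2\sqrt3\,\kappa$.

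For the upper bound, let $c$ equal $0$ at the vertices of an inscribed equilateral triangle, and $\eta$ elsewhere. If $Q$ has mean zero, the penalised maximisers are the three vertices. If $Q$ has mean $s\ne0$, each maximiser is either $s/|s|$ or a vertex nearest to it, so all of them lie in an arc of $120^\circ$. Thus $J_*\le2\sqrt3\,\kappa$, and Theorem 7 completes the proof. ∎

**Proof of Lemma 12.** Put $\ell=\ln f$. Since $\ell$ is Lipschitz and $f$ is integrable, $\ell(z)\to-\infty$ as $|z|\to\infty$. Take $\mu$ to have density $f$, so that $u_\theta=\ell(\cdot-\theta)-\ell$. The map $\theta\mapsto u_\theta$ is Lipschitz in the supremum norm.

Suppose $\ell$ is concave. The subfamily $|\theta|\le A$ is compact and geometrically convex. Apply Theorem 5 to it, with $\pi$ uniform, $m=n^{1/3}$ and $\gamma=1/n$. For large $n$, the posterior is $(\epsilon,e^{-n^{1/4}})$-DP, and the prior density is at least $e^{-\sqrt n}$ on $[-A,A]$. Letting $A\to\infty$ slowly gives a thick $\epsilon$-private scheme.

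Conversely, suppose such schemes exist for every $\epsilon$, and fix $a>0$. Apply Theorem 3 to $v=(u_a+u_{-a})/2$, with $\epsilon,\eta\to0$ and with finite sets $S\ni0$ increasing to a dense set. The resulting parameters stay bounded, because $u_\theta(0)\to-\infty$ as $|\theta|\to\infty$. A limit point $b$ satisfies $u_b\ge v$, that is,
$$
\ell(z)\ge\tfrac12\ell(z+b-a)+\tfrac12\ell(z+b+a)\qquad\text{for all }z.
$$
So $\ell$ is a supermartingale, with bounded increments, along the random walk with equally likely steps $b\pm a$.

If $b>0$, start the walk at any $z<0$ and stop it on first reaching $[0,\infty)$. The stopping time has finite mean, so optional stopping gives $\ell(z)\ge\min_{[0,a+b]}\ell$. This contradicts $\ell(z)\to-\infty$. The case $b<0$ is symmetric. Hence $b=0$ for every $a$. So $\ell$ is midpoint concave and, being continuous, concave. ∎

## References

H. H. Bauschke, X. Wang, J. Ye, and X. Yuan. Bregman distances and Chebyshev sets. *Journal of Approximation Theory*, 159, 2009.

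A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7, 1979.

C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, and B. I. P. Rubinstein. Bayesian differential privacy through posterior sampling. arXiv:1306.1066. Journal version in *Journal of Machine Learning Research*, 18, 2017.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: privacy via distributed noise generation. In *EUROCRYPT*, 2006.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.

J. Foulds, J. Geumlek, M. Welling, and K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. In *UAI*, 2016.

J. Geumlek, S. Song, and K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. In *NeurIPS*, 2017.

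S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In *COLT*, 2022.

S. Hu, L. Aslett, H. Dai, M. Pollock, and G. O. Roberts. Privacy guarantees in posterior sampling under contamination. arXiv:2403.07772, 2024.

J. Jewson, S. Ghalebikesabi, and C. Holmes. Differentially private statistical inference through β-divergence one posterior sampling. In *NeurIPS*, 2023.

Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, 74, 2008.

W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44, 1998.

K. Minami, H. Arai, I. Sato, and H. Nakagawa. Differential privacy without sensitivity. In *NeurIPS*, 2016.

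S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32, 2004.

Y.-X. Wang, S. E. Fienberg, and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.

Z. Zhang, B. I. P. Rubinstein, and C. Dimitrakakis. On the differential privacy of Bayesian inference. In *AAAI*, 2016.

R. Zhou and F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573, 2026.
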